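# Window Width versus Frustration in Facility Location: The Limits of Locally Expanded Cavity Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yeung, Wong and Li balance coverage against supply cost by passing messages that keep only the flows within $M$ units of a working point, and they found $M=2$ sufficient in simulations. We ask how large $M$ must be for every non-optimal state to have a better state inside its window. For fixed maximum degree $K\ge3$ and large antiferromagnetic coupling $J$, the worst-case width is $\Theta(\sqrt{J\ln J})$ on trees and $\Theta(J)$ on general networks. On trees, the states giving the lower bound are fixed points of the algorithm itself. On the $N$-node square lattice with a central terminal, the width exceeds $N^{1/6-\epsilon}$ for any $\epsilon>0$ and large $N$, at suitably tuned couplings of order $N\ln N$. The cause is a first-order transition inside the mixed phase, at which the number of outlets jumps by an error term of the Gauss circle problem.

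---

Message passing allows a supply or communication network to be optimized without a central controller. Its main expense is that each message is a whole function of the flow on an edge. Wong and Saad [1] reduced this expense by expanding the messages around a working point, and the idea has since been applied to integer routing [2] and bilevel optimization [3].

Local information can mislead, however, when the cost is not convex. Yeung, Wong and Li [4] introduced a facility location model in which outlets repel each other like antiferromagnetic spins and are supplied at a quadratic cost. They truncated each message to a window of $M$ units on either side of the working point, and saw no gain beyond $M=2$. Recently, Xu and Yeung [5] studied such windows in non-convex problems. They found numerically that a fixed point is rarely destabilized when the window on one edge is enlarged from 1 to 2 and then to 3.

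The available theory concerns convex costs or complete messages. A convex-cost flow is optimal if no unit cycle improves it [6], which is an instance of an optimality test set [7]. Complete messages solve piecewise linear convex flow problems with a unique optimum [8], and their fixed points have certain local optimality properties on any graph [9]. We know of no earlier nontrivial bound on the window for the frustrated model.

In this paper we determine the worst-case order of the window on trees and on general networks of bounded degree. We also show that no bounded window suffices on the square lattices of Ref. [4], in the scaling regime identified there. The lower bounds are asymptotic, so they do not contradict the simulations.

The lattice result has a physical consequence as well. Competition between the two checkerboards was noted in Ref. [4] as a source of metastability. We show that when they surround an active core, exchanging them can change the number of outlets by a power of $N$. The circle problem has appeared in a related role in the charging of Wigner crystal islands [10].

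## I. THE MODEL

Consider a connected network with $N$ nodes, maximum degree at most $K$, and a terminal $T$. A *state* consists of spins $s_i=1$ (active) or $s_i=-1$ (idle), with $s_T=-1$, and integer flows $I_{ij}=-I_{ji}$ satisfying
$$\sum_{j\sim i}I_{ji}=\frac{1+s_i}{2},\qquad i\ne T.$$
For $J,U\ge0$, the Hamiltonian of Ref. [4] is
$$\mathcal H=J\sum_{(ij)}s_is_j+U\sum_i\frac{1-s_i}{2}+\sum_{(ij)}I_{ij}^2 .$$
Call an edge *frustrated* if its two spins agree. If there are $f$ frustrated edges and $N_{\rm a}$ active nodes, then
$$\mathcal H=\text{const}+2Jf-UN_{\rm a}+\|I\|^2,\tag{1}$$
where $\|\cdot\|$ is the Euclidean norm over edges.

We use two standard facts [6]. An integer flow is a sum of unit flows on simple cycles and on simple paths from its sources to its sinks, all following its direction. Also, a real flow with integer net inflows can be rounded up or down on each edge without changing those inflows. The letters $c$ and $C$ denote positive constants that may change from line to line.

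## II. LOCAL EXPANSION OF THE CAVITY EQUATIONS

The message from node $i$ to its ancestor $l$ is the lowest energy of the branch behind $i$, as a function of $s_i$ and $I_{il}$. The algorithm of Ref. [4] keeps only the values with $|I_{il}-I^*_{il}|\le M$, where $I^*$ is the working point. It moves the working points of the other edges at $i$ to their best values at fixed $I^*_{il}$.

The *window* of a state with flow $I$ consists of the states with $|I'_e-I_e|\le M$ on every edge $e$. The state is **$M$-stable** if its window contains no state of lower energy. We define the required width as
$$W=\min\{M\ge1:\ \text{every $M$-stable state is a ground state}\}.$$

On a tree, the truncated recursion at a fixed state is dynamic programming over its window. It therefore reveals a better state exactly when the present one is not $M$-stable. On a network with loops the cavity method makes a further approximation. There $W$ measures the effect of truncation alone, supposing that each window is searched exactly.

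## III. RESULTS

### A. Square lattice

Let $\Lambda=\{-L,\dots,L\}^2$, with $N=(2L+1)^2$ and the terminal at the origin. Put
$$\varepsilon(x)=(-1)^{x_1+x_2},\qquad \Gamma(R)=\sum_{0<|x|^2\le R}\varepsilon(x).$$

**Theorem 1.** *Fix $0<\theta<2/3$ and $\delta>0$, and let $N$ be sufficiently large. Each statement below holds at some couplings of the form*
$$U=\frac{N\ln N}{4\pi}+O(N),\qquad J=\frac{(1-\theta)N\ln N}{32\pi}+O(N).\tag{2}$$

*(a) Let $R\in[N^\theta,2N^\theta]$ be given, and put $k_0=N^\delta(1+R/\sqrt N)$. At couplings depending on $R$, the largest and smallest $N_{\rm a}$ among ground states differ by $|\Gamma(R)|$, up to an error of at most $2k_0$. For suitable $R$ they differ by at least $cN^{\theta/4}$.*

*(b) Some state is $M$-stable for all $M\le cN^{\theta/4}$ and lies at least $cN^{1-\theta/2-\delta}$ above the ground state.*

The difference in (a) is the jump of $N_{\rm a}$ as $U$ crosses that point at fixed $J$. Taking $\theta$ near $2/3$ in (b) gives $W\ge N^{1/6-\epsilon}$.

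Decreasing $\delta$ only strengthens the theorem. Since $\theta<2/3$, we may therefore assume $k_0=o(N^{\theta/4})$.

#### 1. The reference potential

Write $r=\sqrt R$ and $A=N+\pi R$. We compare all states with the potential of a fully active disc of radius $r$ in a half-active background. Comparisons with explicit potentials are familiar from lattice growth models [11]. Let $\nabla\psi$ denote the flow $\psi(y)-\psi(x)$ from $x$ to $y$. The following lemma is proved in the Appendix.

**Lemma 1.** *There are a number $\tau$ and a function $\psi$ on $\Lambda$, with $\psi(0)=0$ and the symmetries of the square, such that:*

*(i) $\psi(x)=\frac A{2\pi}\ln|x|+O(N)$ for $x\neq0$, and $\tau=\frac A{2\pi}\ln r+O(N)$.*

*(ii) For each fixed $C$, on $r/C\le|x|\le Cr$ we have $\psi(x)=\psi_0(|x|)+O(N/R)$, where $\psi_0(r)=\tau$ and $\psi_0'\asymp N/r$.*

*(iii) The graph Laplacian of $\Lambda$ satisfies $\nabla^2\psi(x)=O(1)$ for $x\ne0$, and $\nabla\psi=O(L)$ along the boundary.*

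*(iv) For $\sigma=\pm1$ there is a state $X_\sigma$ with active set $\{x\ne0:\varepsilon(x)=\sigma\text{ or }\psi(x)<\tau\}$ and $\|I-\frac12\nabla\psi\|^2=O(N)$.*

We choose the couplings on the line
$$U=\psi(L,L)-\lambda,\qquad 8J=U-\tau,\qquad|\lambda|\le BN,\tag{3}$$
where the constant $B$ is fixed below. By (i), they have the form (2).

Summation by parts gives
$$\|I\|^2=\|I-\tfrac12\nabla\psi\|^2+\sum_{x\text{ active}}\psi(x)-\tfrac14\|\nabla\psi\|^2 .$$
Put $w_x=(\psi(x)-\tau)_+$ and $b_x=w_x-8J$, so that $\psi(x)-U=b_x-(\tau-\psi(x))_+$. We have $b_x\le O(N)$ everywhere, $|b_x|=O(N)$ on the boundary, and $b_x=\lambda$ at the corners.

Give weight $\omega_e=3/8$ to edges along the boundary and $\omega_e=1/4$ to all other edges. The weights at a node sum to 1, except at a corner, where they sum to $3/4$. If $m$ corners are active, it follows that
$$\sum_{x\text{ active}}b_x=\text{const}+\frac{\lambda m}4+\sum_{e=(xy)}\frac{\omega_e}4\big[(s_x+s_y)(b_x+b_y)+(s_x-s_y)(w_x-w_y)\big].$$

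The terms containing $w_x-w_y$ total $O(N)$, uniformly in the spins and independently of $\lambda$. To see this, note that $\nabla^2w\ge0$ where $w=0$, and $\nabla^2w\ge\nabla^2\psi\ge-C$ elsewhere. Since $\nabla^2w$ sums to zero, $\sum_x|\nabla^2w_x|=O(N)$. Summation by parts then bounds the contribution of the uniform weight $1/4$. The extra weight on the boundary contributes $O(L)$ terms of size $O(L)$.

Equation (1) now becomes
$$\mathcal H=E_0+\Phi+\frac{\lambda m}{4}+O(N),\tag{4}$$
where $E_0$ does not depend on the state, and
$$\Phi=\|I-\tfrac12\nabla\psi\|^2+\sum_{e\text{ frustrated}}d_e+\sum_{x\ne0\text{ idle}}(\tau-\psi(x))_+ .$$
A frustrated edge with common spin $s$ has $d_e=2J+s\,\omega_e(b_x+b_y)/2$. If $s=1$ and $\omega_e=1/4$, this equals $(w_x+w_y)/8$. In all other cases $d_e\ge2J-O(N)\ge J$. Every term of $\Phi$ is therefore nonnegative.

#### 2. The two checkerboard states

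The states $X_\sigma$ have $\Phi=O(N)$, independently of $\lambda$. Indeed, the last sum in $\Phi$ vanishes, and each frustrated edge joins two active interior nodes, one of which has $\psi<\tau$. By (i) and (ii), only $O(r)$ of these edges have $d_e\ne0$, and these have $d_e=O(N/r)$.

Hence there is a constant $C_0$, independent of $B$, that bounds the error in (4) by $C_0N$ and gives
$$\mathcal H(X_+)\le E_0+\lambda+C_0N,\qquad \mathcal H(X_-)\le E_0+C_0N .$$
Fix $B=2C_0+1$. Call a state *low* if $\mathcal H\le E_0+(B+C_0)N$, and define its *type* $\sigma$ to be its spin at $(L,L)$.

By (4), a low state has $\Phi=O(N)$, whereas $J/N\to\infty$. Using (i), we obtain a constant $C_1$ for which every low state has the following properties:

- No two idle nodes are adjacent.
- All nodes with $0<|x|\le r/C_1$ are active.
- No frustrated edge touches the connected region $|x|\ge C_1r$. Thus $s_x=\sigma\varepsilon(x)$ throughout that region.

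Let $E_\sigma$ be the lowest energy among all states of type $\sigma$. Its minimizers are low, because $X_\sigma$ is low. They have $m=4$ for $\sigma=1$ and $m=0$ for $\sigma=-1$, so $|E_+-E_--\lambda|\le2C_0N$. By continuity,
$$E_+-E_-\ \text{ takes every value in }[-N,N]\text{ on the line (3).}\tag{5}$$

#### 3. The size of the active core

A checkerboard of type $\sigma$ with an exactly circular core has
$$n_\sigma=\frac{N-1}2+\#\{x:0<|x|^2\le R,\ \varepsilon(x)=-\sigma\}$$
active nodes. In particular, $n_--n_+=\Gamma(R)$.

**Lemma 2.** *A low state of type $\sigma$ with $N_{\rm a}=n_\sigma+k$ and $|k|\ge k_0$ has*
$$\mathcal H\ge E_\sigma+k^2N^{1-\delta}/R .$$

*Proof.* We lower the energy in two steps. All intermediate states are then low and of type $\sigma$.

First consider the idle nodes $x\ne0$ with $\varepsilon(x)=\sigma$. They lie in the annulus $r/C_1<|x|<C_1r$. Let $x'$ be the outward neighbor of $x$ along its coordinate of larger modulus, taking the first coordinate in a tie. The map $x\mapsto x'$ is injective, each $x'$ is active, and $|x'|-|x|\ge1/2$. By (ii) and $\Phi=O(N)$,
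$$I_{xx'}\ge cN/r-O(N/R)-O(\sqrt N)>1 .$$

Activate all these $x$, deactivate all the $x'$, and reduce each $I_{xx'}$ by one. This preserves $N_{\rm a}$ and does not raise the supply cost. The idle nodes are pairwise non-adjacent both before and after the change, and their total degree is unchanged, so $f$ is unchanged. Now every $x\neq0$ with $\varepsilon(x)=\sigma$ is active.

Next call a node $x\ne0$ with $\varepsilon(x)=-\sigma$ *wrong* if it is idle with $|x|^2\le R$, or active with $|x|^2>R$. There are at least $|k|$ wrong nodes, all in the annulus. Flip one of them, adding or removing one unit of flow along a simple path $\gamma$ from $0$ to $x$. Its four neighbors are active and $U-8J=\tau$, so the energy changes by
$$\pm(\psi(x)-\tau)+O\Big(|\gamma|+\sum_{e\in\gamma}|I_e-\tfrac12\nabla\psi_e|\Big),\tag{6}$$
with the plus sign for activation.

To choose $\gamma$, pick $y$ uniformly in the disc of radius $r$ about the origin. Follow the segments from $0$ to $y$ and from $y$ to $x$ within bounded distance, and erase loops. This path has length $O(r)$. It uses an edge at distance $t$ from $\{0,x\}$ with probability $O(1/(1+t))$, and the squares of these probabilities sum to $O(\ln N)$. By the Cauchy–Schwarz inequality, some path makes the error in (6) $O(\sqrt{N\ln N})$.

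Put $\eta=|k|N^{-\delta/2}\ge1$. A positive integer at most $N$ has $O(N^{\delta/4})$ representations as a sum of two squares. Hence at most $|k|/2$ nodes have $\big||x|^2-R\big|\le\eta$. Every other wrong node has
$$|\psi_0(|x|)-\tau|\ge c\eta N/R\ge cN^{\delta/2}(N/R+\sqrt N),$$
which dominates the errors in (ii) and (6). Flipping these nodes one at a time lowers the energy by at least $c|k|\eta N/R\ge k^2N^{1-\delta}/R$. The final energy is at least $E_\sigma$. ∎

#### 4. Sub-optimal metastable states

By Lemma 2, every minimizer of type $\sigma$ has $|N_{\rm a}-n_\sigma|<k_0$. Choosing $E_+=E_-$ in (5) proves the first claim of Theorem 1(a).

Let $\mathcal E(R)=\#\{x\in\mathbb Z^2:|x|^2\le R\}-\pi R$ be the error term of the circle problem. The even sublattice is a rotated copy of $\sqrt2\,\mathbb Z^2$, so
$$\Gamma(R)+1=2\mathcal E(R/2)-\mathcal E(R).$$
Cramér [12] proved that $\int_0^Y\mathcal E^2\,dR\sim c\,Y^{3/2}$ with $c>0$. In $L^2[Y,2Y]$, the norm of $2\mathcal E(R/2)$ is therefore $2^{3/4}+o(1)$ times that of $\mathcal E(R)$. The triangle inequality with $Y=N^\theta$ gives an $R\in[N^\theta,2N^\theta]$ with $|\Gamma(R)|\ge cN^{\theta/4}\gg k_0$. This completes (a).

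For this $R$, put $G=\Gamma^2N^{1-\delta}/(16R)$. Then $G\ge cN^{1-\theta/2-\delta}$, and $G\le N$ by the elementary bound $\Gamma=O(r)$. Use (5) to set $E_+-E_-=G$, and let $X$ be a minimizer of type $+$. It lies $G$ above the ground state.

Any state better than $X$ is low, has type $-$, and has energy below $E_-+G$. Lemma 2 then gives $|N_{\rm a}-n_-|<|\Gamma|/4$. Its number of active nodes thus differs from that of $X$ by at least $|\Gamma|/2$. One of the four flows at the terminal must change by at least $|\Gamma|/8$, which proves (b). ∎

### B. Trees

On a tree the complete cavity equations are exact, so loops cannot account for a failure of the local expansion.

**Theorem 2.** *(a) On every tree, either $W=1$ or $W^2<1+16KJ\log_2W$.*

*(b) For every sufficiently large $J$ there are a tree with $K=3$ and $N\asymp\sqrt{J\ln J}$, a value of $U$, and a state $X$ lying at least $(1/12-o(1))N^2$ above the ground state. For every $M\le N/7$, the state $X$ is $M$-stable and is a fixed point of the algorithm of Ref. [4].*

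#### 1. Splitting a wide move

Let $\Delta$ be the difference of the flows of two states. Its net inflow $\nu_i$ at a node $i\ne T$ lies in $\{-1,0,1\}$.

A *splitting* colors the nodes red and blue and writes $\Delta=\Delta^{\rm r}+\Delta^{\rm b}$. Both parts are integer flows lying between $0$ and $\Delta$ on each edge. Each node $i\neq T$ absorbs $\nu_i$ from the flow of its own color and nothing from the other. An edge is *mixed* if its ends have different colors. Let $\beta(b)$ be the number of binary digits of $b$, with $\beta(0)=0$.

**Lemma 3.** *Let $b$ be an integer with $0\le b\le\Delta_{uv}$. The branch containing $v$ after removal of $(uv)$ has a splitting in which $b$ blue units enter from $u$. Counting $u$ as red, at most $K\beta(b)$ edges are mixed among $(uv)$ and the edges of the branch.*

*Proof.* We use induction on the size of the branch. If $b=0$ or $v=T$, color the whole branch red. If some edge from $v$ to $y\ne u$ has $\Delta_{vy}\ge b$, send the blue flow along it, color $v$ and its other sub-branches red, and apply induction.

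Otherwise, consider the exits from $v$. These are the edges with $\Delta_{vy}>0$, of capacity $\Delta_{vy}<b$, together with $v$ itself, of capacity one, if $\nu_v=1$. Their total capacity is at least $b$. Fill them with blue flow one after another until $b$ units are used.

Color the filled exits blue, including their sub-branches. At most one edge is partly filled, and everything else outside its sub-branch is colored red. The smaller share $b'$ on that edge is less than $b/2$, so $\beta(b')\le\beta(b)-1$. Apply induction there, exchanging the colors if necessary. The edges at $v$ add at most $K$ mixed edges. ∎

Let $I$ be the flow of a non-optimal state. Among the moves $\Delta$ that lower its energy, take one with the least $\sum_e|\Delta_e|$. Suppose that $M=\max_e|\Delta_e|=\Delta_{uv}\ge2$.

Apply Lemma 3 with $b=\lfloor M/2\rfloor$ to $\Delta$ on the side of $v$, and to $-\Delta$ on the side of $u$. This splits $\Delta$ with at most $2K\log_2M$ mixed edges. Expanding the quadratic Hamiltonian gives
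$$\begin{aligned}\mathcal H(I+\Delta)+\mathcal H(I)-\mathcal H(I+\Delta^{\rm r})-\mathcal H(I+\Delta^{\rm b})&=2\sum_e\Delta^{\rm r}_e\Delta^{\rm b}_e+4J\!\!\sum_{(ij)\text{ mixed}}\!\!\nu_i\nu_j\\&\ge\frac{M^2-1}2-8KJ\log_2M,\end{aligned}$$
where we set $\nu_T=0$.

If the last expression were nonnegative, one of the smaller moves $\Delta^{\rm r},\Delta^{\rm b}$ would lower the energy. Hence $M^2-1<16KJ\log_2M$. Since $(M^2-1)/\log_2M$ increases for $M\ge2$, Theorem 2(a) follows. ∎

#### 2. A tree that attains the bound

To attain the logarithm, we force the net change of $N_{\rm a}$ to be small, and let its binary digits simulate the edges of an expander. We need two known results.

- There is a $\chi>0$ such that, for every large even $D$, some cubic graph $\Omega$ on $D$ vertices has $|\partial Y|\ge\chi\min(|Y|,D-|Y|)$ for every vertex set $Y$ [13]. Here $\partial Y$ is the set of edges leaving $Y$.
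- Every integer is a sum of terms $\pm2^j$ with distinct, non-consecutive exponents. This *non-adjacent form* has the fewest terms among all its representations by signed powers of two [14].

Let $B_j$ be the complete binary tree with $2^j-1$ nodes. Its two sublattices differ in size by $(2^j-(-1)^j)/3$. For a large integer $p$, let $D$ be the power of two in $(p/80,p/40]$. Assign distinct even integers $j(e)\in[0.85p,0.95p]$ to the $3D/2$ edges of $\Omega$. The tree is built as follows.

1. For each vertex $v$ of $\Omega$, form a *block* from a path of three nodes, rooted at the first. Attach the three trees $B_{j(e)}$ with $e\ni v$, one to each node. Also attach $B_p$ to the last node.
2. Make the block roots the leaves of a complete binary tree with root $o$, and subdivide one edge at $o$. We call the result the *body*.
3. Join $o$ to $T$ by a path of $\ell=2^{0.4p}+O(1)$ edges.

Let $X$ be the state in which the nodes at odd distance from $T$ are active. It has no frustrated edge. The *charge* of a set of nodes is the change in $N_{\rm a}$ when that set is flipped in $X$.

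The copies of $B_p$ have positive charge in one half of the body and negative charge in the other. Choose the parity of $\ell$ so that the half behind the subdivided edge is negative. For each $e$, make the two copies of $B_{j(e)}$ oppositely charged, subdividing the attaching edge of one copy if necessary. The tree has $K=3$ and $N=(1+o(1))D2^p$.

Given $J$, take the largest $p$ with $C_*N^2/D\le J$, where $C_*$ is a large constant. Then $J\asymp N^2/D$ and $D\asymp\ln N$, so $N\asymp\sqrt{J\ln J}$. Set $U=2\ell N_{\rm a}(X)$.

Flip a nonempty set $F\not\ni T$, with charge $q$ and $f$ boundary edges. The path to $T$ costs $\ell N_{\rm a}^2+O(N\ell^2)$, so the energy changes by
$$\Delta\mathcal H=2Jf+\ell q^2+O(N^{1.8})+\sum_{e\in\text{body}}(I_e'^2-I_e^2).\tag{7}$$
Let $m_e$ and $q_e$ be the size and charge of the subtree below $e$. The sizes $m_e$ sum to $O(N)$ along any descending path in the body. The last term of (7) is therefore $O(N|F|)$.

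**The state $X$ is not optimal.** Flip every node except $T$. Then $f=1$, $q=O(D)$, and the last term of (7) is $\sum_em_eq_e$. The edges inside blocks contribute $O(N^2/D)$. The remaining edges cancel between the two halves up to $o(N^2)$, except for the extra edge from the subdivision at $o$. That edge has $m_e\sim N/2$ and $q_e\sim-N/6$. Hence $\Delta\mathcal H=-N^2/12+o(N^2)$.

**The state $X$ is stable.** We show that every flip within the window $M\le N/7$ satisfies
$$\Delta\mathcal H\ge\tfrac32Jf.\tag{8}$$
If $|q|>2^{0.82p}$, then $\ell q^2\gg N^2$, and (8) follows from (7). Otherwise it is enough to prove
$$|F|\le CfN/D,\tag{9}$$
since (7) then gives (8) for large $C_*$. We may assume $f\le D$.

Let $Y$ be the set of vertices of $\Omega$ whose block roots lie in $F$. Within a block, the indicator of $F$ equals its value at the root plus one signed subtree indicator for each boundary edge of $F$ in the block. Three times the charge of such a subtree is a sum of at most four signed powers of two, up to $O(1)$.

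In the total charge of the blocks of $Y$, the two copies of $B_{j(e)}$ cancel whenever both ends of $e$ lie in $Y$. Three times this charge is thus $Z+O(D)$, where
$$Z=k\,2^p+\sum_{e\in\partial Y}\pm2^{j(e)}$$
for some integer $k$. Consequently $Z$ is a sum of at most $4f$ signed powers of two and an error $3q+O(\ell+D)$.

Put $j_0=\lfloor0.84p\rfloor$. The error is smaller than $2^{j_0}$ in modulus, and $2^{j_0}$ divides $Z$. Suppose that $t$ of the powers have exponent below $j_0$. Together with the error they add up to a multiple of $2^{j_0}$ of modulus less than $(t+1)2^{j_0}$, which can be written with at most $t$ terms $\pm2^{j_0}$. Thus $Z$ is exactly a sum of at most $4f$ signed powers of two.

The non-adjacent form of $Z$ contains a term for each $e\in\partial Y$. Therefore $|\partial Y|\le4f$, and
$$\min(|Y|,D-|Y|)\le4f/\chi .$$
At most $f$ blocks are partly flipped, and only $O(\ell+D)$ nodes lie outside the blocks. If $|Y|\le4f/\chi$, then (9) follows at once.

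Otherwise at most $CfN/D$ nodes are unflipped. The flow into the positive half then changes by at least $N/6-o(N)-CfN/D$. This change is at most $N/7$, so $f\ge cD$, and (9) holds again.

**The state $X$ is a fixed point.** Take $X$ as the working point, with its truncated cavity energies as messages. An update at $i$ with ancestor $l$ minimizes over the window in the branch behind $i$, at fixed $I_{il}$. By (8), $X$ is the unique minimizer if the coupling $Js_is_l$ is included, with $s_l$ as in $X$.

The update as written in Ref. [4] omits this coupling, which discounts a flip by $2J$ when $i\in F$. By (8), the cost remains positive if $f\ge2$. If $f=1$, then $F$ is the entire branch. It cannot contain $T$, and it has zero charge because $I_{il}$ is fixed. But every subtree rooted strictly below $o$ has nonzero charge, and flipping a subtree containing $o$ leaves the window. So no working point moves, and Theorem 2(b) is proved. ∎

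### C. General networks

**Theorem 3.** *On every network, $W\le1+4KJ$. In particular, $M=2$ suffices if $J<1/(2K)$. For every sufficiently large $J$, some bipartite network with $K=3$ and $N\asymp J$ has $W\ge cJ$ at some $U$.*

The upper bound adapts the exchange argument used for separable convex programs [15]. Let $I$ be 1-stable and let $I+\Delta$ be a ground state. Let $P$ be a unit path or cycle in the decomposition of $\Delta$. Both $I+P$ and $I+\Delta-P$ are states, and each modification flips at most two spins. Neither modification lowers the energy. Adding the two energy changes, the terms in $U$ cancel, and we find
$$0\le8KJ-2\sum_{e\in P}(|\Delta_e|-1).$$
Hence $|\Delta_e|\le1+4KJ$ on every edge. A window of this width around any 1-stable state thus contains a ground state.

For the lower bound, subdivide every edge of an expander $\Omega$ on $D$ vertices. The result is again an expander. Let $T$ be one of the original vertices, and take $U=0$.

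The two alternating states have $N_{\rm a}=3D/2$ and $N_{\rm a}=D-1$, and both have $f\le3$. Effective resistances in an expander are bounded. Adding unit electrical flows and rounding therefore supplies either state at cost $O(D^2)$. Apart from the constant in (1), both have energy at most $6J+CD^2$.

A state with $1.2D\le N_{\rm a}\le1.3D$ differs from each of the two perfectly alternating spin patterns on at least $0.2D$ nodes. By expansion, it has $f\ge cD$. If $D$ is a sufficiently small constant multiple of $J$, all such states lie strictly above the two alternating states.

A move within a window $M\le D/30$ changes $N_{\rm a}$ by at most $0.1D$, so it cannot cross this interval. The best state on each side is therefore $M$-stable. If their energies are equal, a slight increase of $U$ separates them and preserves the barrier. One of them is then not a ground state, and $W>D/30$. ∎

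## IV. CONCLUSION

We have examined how far cavity messages can be truncated in the coverage versus supply cost model. At bounded degree, a window depending only on $J$ always contains an improvement if one exists. Its worst-case order is $\sqrt{J\ln J}$ on trees and $J$ on general networks. In both extremal examples the window must cover a fixed fraction of the possible flows, so truncation saves only a constant factor in message length.

On the square lattice, the required window grows as a power of $N$ at tuned points of the mixed phase. We do not claim that the exponent $1/6$ is optimal. The required width on random regular graphs remains open, as does the probability that a random initial condition leads to the metastable states constructed here.

## APPENDIX: THE REFERENCE POTENTIAL IN THE CONTINUUM

We prove Lemma 1. The potential kernel $a$ of $\mathbb Z^2$ has $a(0)=0$, lattice Laplacian $\nabla^2a=\delta_0$, and the expansion [16]
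$$a(x)=\frac1{2\pi}\ln|x|+\kappa+O(|x|^{-2}).$$
Let $g$ be the Green function of the continuum unit torus, with $\nabla^2g=\delta_0-1$. For $|\zeta|<1$ we can write
$$g(\zeta)=\frac1{2\pi}\ln|\zeta|-\frac{|\zeta|^2}4+h(\zeta),$$
with $h$ harmonic and $h(0)=0$. Invariance under quarter turns gives $h(\zeta)=O(|\zeta|^4)$ near the origin.

Let $u(t)=t^2/4$ for $t\le r$, and $u(t)=R/4+(R/2)\ln(t/r)$ for $t\ge r$. Define
$$v(z)=Nh(z/\sqrt N)-\frac{|z|^2}4-u(|z|),\qquad \psi=Aa+v,$$
$$\psi_0(t)=A\Big(\frac{\ln t}{2\pi}+\kappa\Big)-\frac{t^2}4-u(t),\qquad\tau=\psi_0(r).$$
Within a bounded distance of $\Lambda$, the function $v$ is $O(N)$ and has a Lipschitz gradient with constant $O(1)$. Its continuum Laplacian is $-1-\mathbf 1_{|z|<r}$. Moreover,
$$\psi(x)-\psi_0(|x|)=O(N/|x|^2+|x|^4/N).$$
Since $R^3=o(N^2)$, properties (i) and (ii) follow.

The Laplacian of $\psi$ in $\mathbb Z^2$ is $O(1)$ at every nonzero node of $\Lambda$. Near the boundary,
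$$\psi(x)=Ng(x/\sqrt N)+\text{const}+O(1).$$
The function $g$ is symmetric under reflection in the sides of the centered unit square. Hence $\nabla\psi=O(1)$ on edges leaving $\Lambda$, and $\nabla\psi=O(L)$ along the boundary. This proves (iii).

For (iv), give each node its unit cell. Define a real flow from $x$ to a neighbor $y$ as $\frac A2(a(y)-a(x))$ plus half the flux of the continuum gradient of $v$ through their common side. It differs from $\frac12\nabla\psi$ by $O(1)$ on each edge. Its net inflow at $x$ is
$$\frac{1+\alpha_x}2-\frac A2\,\delta_0(x),$$
where $\alpha_x$ is the area of the cell inside $|z|<r$. These inflows sum to zero over $\Lambda$. Three corrections turn this flow into one that supplies the required active set.

1. Delete the edges leaving $\Lambda$. This leaves errors $O(1)$ at boundary nodes, with sum zero. Spread each error evenly along the row or column perpendicular to its side, leaving $O(1/L)$ per node. Averaging along rows and then along columns removes the remainder. This changes each flow by $O(1)$.
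2. Tile $\Lambda\setminus\{0\}$ by dominoes, using its partition into four $L\times(L+1)$ rectangles. On a domino lying in $|x|>r+2$, the remaining errors are $1/2$ and $-1/2$. A flow of $1/2$ removes them.
3. By (i) and (ii), there is no error for $0<|x|<r-2$. Only $O(r)$ nodes near the circle remain, each with error $O(1)$. Correct each along a path of length $O(r)$ from the terminal. The total correction has norm $O(r^{3/2})=O(\sqrt N)$.

Each correction has norm $O(\sqrt N)$, and so does the final rounding to an integer flow. This proves (iv). ∎

## References

[1] K. Y. M. Wong and D. Saad, Phys. Rev. E **74**, 010104(R) (2006).

[2] C. H. Yeung, Proc. IEEE International Conference on Communications Workshops, 1420 (2013).

[3] B. Li, D. Saad and C. H. Yeung, arXiv:2108.00960.

[4] C. H. Yeung, K. Y. M. Wong and B. Li, Phys. Rev. E **89**, 062805 (2014); arXiv:1312.5262.

[5] Z. Xu and C. H. Yeung, arXiv:2610.10096.

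[6] R. K. Ahuja, T. L. Magnanti and J. B. Orlin, *Network Flows* (Prentice Hall, 1993).

[7] J. E. Graver, Math. Programming **9**, 207 (1975).

[8] D. Gamarnik, D. Shah and Y. Wei, Oper. Res. **60**, 410 (2012).

[9] Y. Weiss and W. T. Freeman, IEEE Trans. Inf. Theory **47**, 736 (2001).

[10] A. A. Koulakov and B. I. Shklovskii, Phys. Rev. B **57**, 2352 (1998).

[11] L. Levine and Y. Peres, Potential Anal. **30**, 1 (2009).

[12] H. Cramér, Math. Z. **15**, 201 (1922).

[13] B. Bollobás, European J. Combin. **9**, 241 (1988).

[14] G. W. Reitwiesner, Advances in Computers **1**, 231 (1960).

[15] D. S. Hochbaum and J. G. Shanthikumar, J. ACM **37**, 843 (1990).

[16] G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction* (Cambridge University Press, 2010), Sec. 4.4.
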